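# The Riemannian regularized Gauss–Newton method can stall on open sets of uniquely solvable matrix completion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global convergence of the Riemannian regularized Gauss–Newton method for matrix completion has been derived from a quadratic upper bound along the retraction. We ask whether this hypothesis can be dropped, at least for generic data and generic starting points, and show that it cannot. For every rank $l\ge 11$ and all sizes $m,n\ge 2l$, we give explicit sampling patterns with the following property. For any regularization and line search parameters, and with sufficiently accurate inner solves, there are nonempty open sets of rank-$l$ data matrices and starting points for which the iterates converge linearly to a matrix of rank $l-1$ while the Riemannian gradient stays bounded away from zero. Each of these problems has a unique, nondegenerate exact completion, and the limit is not critical even among matrices of its own rank. The proof constructs an attracting self-similar cycle of the backtracking line search.

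**Keywords:** low-rank matrix completion; fixed-rank manifold; Riemannian Gauss–Newton method; Armijo line search; nonconvergence

**Mathematics Subject Classification:** 15A83, 65K05, 90C26, 90C30

## 1. Introduction

Suppose that the entries of $A\in\mathbb R^{m\times n}$ are known on an index set $\Omega$. Following Vandereycken [13], one may try to recover $A$ by solving

$$\min_X\ F(X):=\tfrac12\|\mathcal P_\Omega(X-A)\|^2\quad\text{s.t.}\quad X\in\mathcal M_l, \tag{1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero and $\mathcal M_l$ is the manifold of matrices of rank $l$. Gauss–Newton methods have strong recovery guarantees under random sampling and suitable initialization [4, 16].

To handle arbitrary starting points, Zhu and Yuan [15] regularize the Gauss–Newton equation by a power of the gradient norm and add an Armijo line search. Their global convergence theorem assumes a quadratic upper bound for $F$ along the retraction, of the kind used in [2].

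For this particular method the assumption looks superfluous. The objective is a convex quadratic with a 1-Lipschitz gradient. Unlike the Riemannian Hessian, the Gauss–Newton operator has its spectrum in $[0,1]$ however small the singular values of $X$ are. As long as the gradient stays away from zero, the regularized equations have bounded condition numbers. This suggests the following question: *does the method drive the gradient to zero without the assumption, at least for almost every rank-$l$ matrix $A$ and almost every starting point?*

The closest earlier work concerns first-order methods. Schneider and Uschmajew [12] analyzed line search methods on matrices of bounded rank. Levin, Kileel, and Boumal [8] gave a polynomial cost and a starting point for which one of these methods, P²GD, converges to a nonstationary matrix of lower rank. Olikier, Gallivan, and Absil [10] observed such *apocalypses* numerically in weighted low-rank approximation. In an apocalypse the Riemannian gradient does tend to zero and the limit is Mordukhovich stationary, so these examples do not answer our question. The corresponding question about the gradient of P²GD is raised in [10, Table 1.1], and we do not address it.

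In Euclidean space, Newton's method with a line search can stall where its matrix becomes singular [3, 11]. The regularization excludes that mechanism. Our construction borrows a different idea, the self-similar zigzag, from counterexamples for nonsmooth steepest descent [1, 14] and for BFGS [9].

We answer the question negatively for every $l\ge11$, all $m,n\ge2l$, and all regularization and line search parameters, provided that the inner equations are solved accurately enough. For explicit sampling patterns, Theorem 4.5 gives a failure with three features.

- It is stronger than an apocalypse. The Riemannian gradient retains almost the full norm of the residual, and the limit is not Mordukhovich stationary.
- It occurs on open sets of data and starting points.
- It occurs on easy problems. Each missing entry is determined by one minor, and one gradient step from any iterate would remove almost all of the objective value.

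It also follows that the hypothesis of [15, Theorem 4.3] must be strengthened for that theorem to hold (Corollary 4.6).

Section 2 recalls the method and the geometry near a matrix of rank $l-1$. Section 3 constructs a model iteration with an attracting cycle. Section 4 realizes the model in a completion problem and proves the main theorem, and Section 5 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $E_{ij}=e_ie_j^\top$. We write $Y^{\otimes2}$ for the operator $\langle Y,\cdot\rangle Y$ and use a star for adjoints. Small vectors and matrices are padded with zeros when needed.

## 2. Preliminaries

### 2.1. The method

Let $\mathcal P_{T_X}$ be the orthogonal projection onto $T_X\mathcal M_l$. Then $\operatorname{grad}F(X)=\mathcal P_{T_X}\mathcal P_\Omega(X-A)$, and the Gauss–Newton operator on $T_X\mathcal M_l$ is $\mathcal H_X=\mathcal P_{T_X}\mathcal P_\Omega$. The retraction $R_X(\xi)$ is a best approximation of $X+\xi$ of rank at most $l$. In particular,

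$$\|R_X(\xi)-X\|\le2\|\xi\|. \tag{2}$$

**Algorithm 1** ([15]). Choose $X_0\in\mathcal M_l$, parameters $\mu,\tau>0$ and $\underline t,\rho,\sigma\in(0,1)$, and tolerances $\theta_k\in[0,1)$. For $k=0,1,\dots$:

1. Set $g_k=\operatorname{grad}F(X_k)$ and $\delta_k=\mu\|g_k\|^\tau$.
2. Find $\xi_k\in T_{X_k}\mathcal M_l$ with $\|(\mathcal H_{X_k}+\delta_k\mathcal I)\xi_k+g_k\|\le\theta_k\|g_k\|$.
3. Set $t_k^*=\langle\mathcal P_\Omega\xi_k,A-X_k\rangle/\|\mathcal P_\Omega\xi_k\|^2$.
4. Let $t_k$ be the first of the numbers $t=\rho^i\max\{\underline t,t_k^*\}$, $i=0,1,\dots$, that satisfies $F(R_{X_k}(t\xi_k))\le F(X_k)+\sigma t\langle g_k,\xi_k\rangle$.
5. Set $X_{k+1}=R_{X_k}(t_k\xi_k)$.

In [15], $\tau<2$, $\sigma<1/2$, and step 2 uses conjugate gradients (CG) started at zero. Our counterexample does not need these restrictions. A standard argument shows what any counterexample must look like.

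**Proposition 2.1.** *Suppose that Algorithm 1, with CG started at zero and $\sup_k\theta_k<1$, generates a sequence in $\mathcal M_l$ with $\inf_k\|g_k\|>0$. Then $\sum_kt_k<\infty$, and $X_k$ converges to a matrix of rank less than $l$.*

*Proof.* Since $\|g_k\|^2\le2F(X_0)$, both $\delta_k$ and $\|\xi_k\|$ are bounded above and away from zero. The CG residual is orthogonal to $\xi_k$, so $-\langle g_k,\xi_k\rangle\ge\delta_k\|\xi_k\|^2$. The Armijo condition gives $\sum t_k<\infty$, and (2) gives convergence.

If the limit had rank $l$, the retraction would be smooth near it. Then $F(R_{X_k}(t\xi_k))=F(X_k)+t\langle g_k,\xi_k\rangle+O(t^2)$ uniformly for large $k$ and small $t$. This would keep $t_k$ away from zero, a contradiction. □

### 2.2. Geometry near a matrix of rank $l-1$

Put $p=m-l+1$ and $q=n-l+1$. Let $\mathcal N$ be the manifold of $p\times q$ matrices of rank one, and let $\Pi$ denote best rank-one approximation.

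Let $[U\ U_\perp]$ and $[V\ V_\perp]$ be orthogonal matrices of orders $m$ and $n$, where $U$ and $V$ have $l-1$ columns. Set

$$Z=UV^\top,\qquad \mathcal L(X)=U_\perp^\top XV_\perp\in\mathbb R^{p\times q}.$$

Near a large multiple of $Z$, the manifold $\mathcal M_l$ looks like the product of $\ker\mathcal L$ and $\mathcal N$.

**Lemma 2.2.** *There is $c>0$ with the following property. For each $\Lambda>0$, there is a smooth family of linear maps $\mathcal L_X$ with $\mathcal L_X\mathcal L_X^*=\mathcal I$, defined for $\|X-\Lambda Z\|<2c\Lambda$, such that $\mathcal S(X):=\mathcal L_X(X)$ satisfies the following for $\|X-\Lambda Z\|<c\Lambda$.*

*(a) As $\Lambda\to\infty$, both $\mathcal L_X$ and $\mathrm D\mathcal S(X)$ tend to $\mathcal L$, uniformly for bounded $X-\Lambda Z$. If $X=\Lambda Z+\mathcal L^*Y$, then $\mathcal S(X)=Y$.*

*(b) The matrix $X-\mathcal L_X^*\mathcal S(X)$ has rank $l-1$, and $\operatorname{rank}X=l-1+\operatorname{rank}\mathcal S(X)$. If $\mathcal S(X)=0$, then $T_X\mathcal M_{l-1}=\ker\mathcal L_X$. If $\mathcal S(X)\in\mathcal N$, then $T_X\mathcal M_l=\{\xi:\mathcal L_X\xi\in T_{\mathcal S(X)}\mathcal N\}$.*

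*(c) If the largest singular value of $\mathcal S(X)$ is positive and simple, then the best rank-$l$ approximation $X'$ of $X$ is unique, and*

$$X'=X-\mathcal L_X^*\big(\mathcal S(X)-\Pi\mathcal S(X)\big),\qquad \mathcal S(X')=\Pi\mathcal S(X).$$

The proof is in Appendix A.

## 3. A model iteration

This section constructs an iteration on $\mathcal N$ that alternates between multiples of $E_{11}$ and $E_{22}$, shrinking by a factor $r$ at each step. We then tune it so that nearby orbits do the same.

### 3.1. The cycle

Let $\lambda=e_1+e_2$. For $Y\in\mathbb R^{p\times q}$, let $Y_\square$ be its leading $2\times2$ block and let $Y_\flat=(Y_{13},Y_{23},Y_{31},Y_{32})^\top$. When $s(Y):=\lambda^\top Y\lambda\ne0$, define

$$\Pi_0Y=\frac{Y\lambda\lambda^\top Y}{s(Y)},\qquad\text{so that}\qquad (Y-\Pi_0Y)_{22}=\frac{\det Y_\square}{s(Y)}. \tag{3}$$

The map $\Pi_0$ preserves the *margins* $(Y\lambda,Y^\top\lambda)$. The margins satisfy one linear relation, and they serve as coordinates on the part of $\mathcal N$ where $s\ne0$.

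The model has parameters $(r,x,y,z)$ close to $(0,\frac15,\frac{13}2,\frac{19}5)$, with $r>0$. Put

$$h=1+\frac1r,\quad k_1=\frac{1+r+2x}{r},\quad k_2=\frac{r(1-r)}x,\quad c_1=r-y,\quad c_2=\frac{r(y-1)}x.$$

Define an operator $K$ on $\mathbb R^{2\times2}$, written in the basis $E_{11},E_{12},E_{21},E_{22}$, and a matrix $B$ by

$$K=\begin{bmatrix}k_1&c_1&c_1&-2\\c_1&\frac1x-2&-2&c_2\\c_1&-2&\frac1x-2&c_2\\-2&c_2&c_2&k_2\end{bmatrix},\qquad B=\begin{bmatrix}-k_1&y\\y&1-r\end{bmatrix}.$$

Define also

$$M^+=\begin{bmatrix}z/r&-2\\-2&\frac{6r}{1+r+z}\end{bmatrix},\qquad M^-=M^++2B,\qquad M=\begin{bmatrix}M^++B&-B\\-B&M^++B\end{bmatrix}.$$

Thus $M(w,\pm w)=(M^\pm w,\pm M^\pm w)$ for $w\in\mathbb R^2$. The role of the Gauss–Newton subproblem is played by the quadratic function

$$\begin{aligned}Q(Y)={}&\tfrac12\langle Y_\square-B,K^{-1}(Y_\square-B)\rangle+\tfrac12Y_\flat^\top M^{-1}Y_\flat-Y_{33}\\&+\tfrac12\sum_{i\ge4}(Y_{i1}+hY_{i2})^2+\tfrac12\sum_{j\ge4}(Y_{1j}+hY_{2j})^2.\end{aligned} \tag{4}$$

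Let $\eta(S)$ be the minimizer of $Q$ on $T_S\mathcal N$. For $a\in\{1,2\}$, write $\bar a=3-a$. With $\chi_1=r$ and $\chi_2=1$, the rescaled steps of the model are

$$\Phi_a(S)=r^{-1}\Pi_0\big(S+\chi_a\eta(S)\big),\qquad S\in\mathcal N\text{ near }E_{aa}.$$

**Lemma 3.1.** *For parameters sufficiently close to the stated values, $K$ and $M$ are positive definite. For $S$ near $E_{11}$ or $E_{22}$, the function $Q$ is strictly convex on $T_S\mathcal N$ and $\eta$ is smooth. Moreover,*

$$\eta(E_{11})=\eta_1:=\begin{bmatrix}-h&1\\1&0\end{bmatrix},\qquad \eta(E_{22})=\eta_2:=r\begin{bmatrix}0&1\\1&-h\end{bmatrix},\qquad \Phi_a(E_{aa})=E_{\bar a\bar a}.$$

*Proof.* The matrix $E_{12}-E_{21}$ is an eigenvector of $K$ with eigenvalue $1/x$. In the basis $\sqrt rE_{11}$, $\frac12(E_{12}+E_{21})$, $E_{22}/\sqrt r$ of the symmetric matrices, the quadratic form of $K$ tends to

$$\begin{bmatrix}7/5&0&-2\\0&1/2&0\\-2&0&5\end{bmatrix}\succ0.$$

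Also, $\det M^+\to3/4$, $rM^-_{11}\to1$, $M^-_{22}\to2$, and $M_{12}^-$ is bounded. Hence $K$, $M^\pm$, and $M$ are positive definite.

The space $T_{E_{aa}}\mathcal N$ consists of the matrices supported on row $a$ and column $a$. By (4), $Q$ is strictly convex on it, and hence on nearby tangent spaces. This also gives the smoothness of $\eta$.

Direct substitution gives

$$\eta_a=B-\pi_aKE_{\bar a\bar a},\qquad\text{where }\pi_1=x/r,\ \ \pi_2=-1.$$

Therefore

$$\nu_a:=-\nabla Q(\eta_a)=\pi_aE_{\bar a\bar a}+E_{33}.$$

This matrix is normal to $\mathcal N$ at $E_{aa}$, so $\eta(E_{aa})=\eta_a$. Finally, $E_{aa}+\chi_a\eta_a$ has margins $(re_{\bar a},re_{\bar a})$. □

### 3.2. Stability

**Lemma 3.2.** *For every sufficiently small $r>0$, the parameters $x,y,z$ can be chosen so that the derivative of $\Phi_2\circ\Phi_1$ at its fixed point $E_{11}$ is nilpotent.*

*Proof.* In margin coordinates, $J_a:=r\,\mathrm D\Phi_a(E_{aa})$ sends the margins of a tangent vector $\dot S$ to those of $\dot S+\chi_a\dot\eta$. For $\dot S=E_{aa}$ we have $\dot\eta=0$, because the tangent space is constant along rays.

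Now let $\dot S=\dot ue_a^\top+e_a\dot v^\top$ with $\dot u_a=\dot v_a=0$. At $S=uv^\top$ with $u_a=v_a=1$, put $\nu=-\nabla Q(\eta)$. The minimizer is characterized by $u^\top\nu=0$, $\nu v=0$, and the tangency equations

$$\eta_{ij}=u_i\eta_{aj}+\eta_{ia}v_j-u_iv_j\eta_{aa}\qquad(i,j\ne a).$$

Differentiation gives

$$\begin{gathered}\dot\eta_{ij}=\dot u_i(\eta_a)_{aj}+(\eta_a)_{ia}\dot v_j\quad(i,j\ne a),\\ e_a^\top\dot\nu=-\dot u^\top\nu_a,\qquad \dot\nu e_a=-\nu_a\dot v,\qquad \dot\nu=-\nabla^2Q\,\dot\eta.\end{gathered} \tag{5}$$

By strict convexity, this system has a unique solution. We exhibit it in four cases, using $(\eta_a)_{a\bar a}=(\eta_a)_{\bar aa}=r/\chi_a$. Entries that are not mentioned are zero.

*Case 1: $\dot u=e_i$ with $i\ge4$, and $\dot v=0$.* The solution has $\dot\nu=0$, $\dot\eta_{i\bar a}=r/\chi_a$, and $\dot\eta_{i1}+h\dot\eta_{i2}=0$. Both $J_1$ and $J_2$ preserve the line spanned by the margins $(e_i,0)$, and $J_1$ acts on it as $1+r(1-h)=0$. The margins $(0,e_j)$ with $j\ge4$ behave in the same way.

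*Case 2: $\dot u=-\dot v=e_{\bar a}$.* The solution is $\dot\nu=\pi_a\dot S$ and $\dot\eta=-(\pi_a/x)\dot S$. Both maps preserve the line spanned by $(e_2-e_1,e_1-e_2)$, and $J_1$ acts on it as $1-r\pi_1/x=0$.

*Case 3: $\dot u=\pm e_3$ and $\dot v=e_3$.* The solution is

$$\dot\nu_\flat=-(w,\pm w),\qquad \dot\eta_\flat=(M^\pm w,\pm M^\pm w),$$

where $w\in\mathbb R^2$ is determined by $w_a=\pm1$ and $(M^\pm w)_{\bar a}=r/\chi_a$. Both maps preserve the line spanned by $(\pm e_3,e_3)$. For $a=1$, we have $(M^\pm w)_1=(M^\pm_{12}\pm\det M^\pm)/M^\pm_{22}$. Hence $J_1$ vanishes on this line exactly when

$$\psi^\pm:=(1+r)M^\pm_{22}+rM^\pm_{12}\pm r\det M^\pm=0.$$

The definition of $M^+$ makes $\psi^+=0$ identically. The function $\psi^-$ extends smoothly to $r=0$, where it equals $6+8x-2z$.

*Case 4: $\dot u=\dot v=e_{\bar a}$.* The solution is

$$\dot\nu=-\pi_a(E_{12}+E_{21})-\zeta_aE_{\bar a\bar a},\qquad \dot\eta=-K\dot\nu,\qquad \zeta_a=\frac{2(r/\chi_a-\pi_ac_{\bar a})}{k_{\bar a}}.$$

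The matrices $E_{aa}$ and $\dot S-E_{aa}$ have margins $(e_a,e_a)$ and $(e_{\bar a},e_{\bar a})$. On the plane with basis $(e_1,e_1),(e_2,e_2)$, we therefore obtain

$$J_1=\begin{bmatrix}1&\alpha_1\\0&\beta_1\end{bmatrix},\qquad J_2=\begin{bmatrix}\beta_2&0\\\alpha_2&1\end{bmatrix},\qquad J_2J_1=\begin{bmatrix}\beta_2&\alpha_1\beta_2\\\alpha_2&\alpha_1\alpha_2+\beta_1\end{bmatrix},$$

where

$$\begin{aligned}\alpha_a&=\chi_a\pi_a(2c_a+1/x-4)+\chi_a\zeta_a(c_{\bar a}-2),\\ \beta_a&=1+2r+\chi_a\pi_a(1/x-4)+\chi_a\zeta_ac_{\bar a}.\end{aligned}$$

Here $\chi_1\pi_1=x$, $\chi_2\pi_2=-1$, and

$$\chi_1\zeta_1=\frac{2x(2-y)}{1-r},\qquad \chi_2\zeta_2=\frac{2r(2r-y)}{1+r+2x}.$$

Thus $\alpha_a$ and $\beta_a$ extend smoothly to $r=0$, where

$$\alpha_1=1-12x+2xy,\qquad \beta_1=2-4x,\qquad \alpha_2=4-1/x,\qquad \beta_2=5-1/x.$$

The subspaces in the four cases span the space of margins, which has dimension $p+q-1$. Consequently, $J_2J_1$ is nilpotent if

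$$\beta_2=0,\qquad \alpha_1\alpha_2+\beta_1=0,\qquad \psi^-=0.$$

At $r=0$, these equations hold for $(x,y,z)=(\frac15,\frac{13}2,\frac{19}5)$. Their Jacobian in $(x,y,z)$ at that point is triangular, with diagonal $25,-\frac25,-2$. The implicit function theorem completes the proof. □

Given the backtracking factor $\rho$, we now fix $r=\rho^N$, with the integer $N$ so large that $r<1-\rho$ and Lemma 3.2 applies. We fix $x,y,z$ accordingly and put $\Theta=[0,\rho]\cup\{1\}$. A number $\vartheta\in\Theta$ will be the ratio of the intended stepsize to a trial stepsize.

**Proposition 3.3.** *There are compact neighborhoods $\mathcal C_a$ of $E_{aa}$ in $\mathcal N$, $a=1,2$, such that the following hold for every $S\in\mathcal C_a$.*

*(a) The function $Q$ is strictly convex on $T_S\mathcal N$, and $\Phi_a(S)\in\operatorname{int}\mathcal C_{\bar a}$.*

*(b) For $\vartheta\in\Theta$, the matrix $Y^0=\eta(S)+\vartheta S/\chi_a$ satisfies $s(Y^0)\ne0$. The number $(Y^0-\Pi_0Y^0)_{22}$ is negative for $\vartheta=1$ and positive for $\vartheta\le\rho$.*

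*Proof.* At $S=E_{aa}$, we have $\det Y^0_\square=-(r/\chi_a)^2$ and $s(Y^0)=(\vartheta+r-1)/\chi_a$. By (3) and the compactness of $\Theta$, part (b) holds near $E_{aa}$.

A nilpotent linear map is a strict contraction in a suitable norm. Hence there are arbitrarily small compact neighborhoods $\mathcal C_1$ of $E_{11}$ with $\Phi_2\Phi_1(\mathcal C_1)\subset\operatorname{int}\mathcal C_1$. Take for $\mathcal C_2$ a sufficiently small compact neighborhood of $\Phi_1(\mathcal C_1)$. □

## 4. Failure of global convergence

Section 4.1 defines the completion problems. Section 4.2 shows that one step of Algorithm 1, with the residual held fixed, reproduces the model. Section 4.3 treats the full iteration.

### 4.1. The completion problems

Let $l\ge11$ and $m,n\ge2l$. We call $\Omega$ *admissible* if its complement consists of the positions

$$(p+j,q+j)\ \ (1\le j\le9),\qquad (i,q+10)\ \ (4\le i\le p),\qquad (p+10,j)\ \ (4\le j\le q),$$

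together with an arbitrary subset of $\{l+1,\dots,p\}\times\{l+1,\dots,q\}$. The densest admissible pattern omits only $m+n-2l+5$ entries. The sparsest observes fewer than $2l(m+n)$.

These patterns can be completed one minor at a time, as in [6].

**Lemma 4.1.** *Let $\Omega$ be admissible, and suppose that no $l\times l$ minor of $A\in\mathcal M_l$ vanishes. Then $A$ is the only matrix of rank at most $l$ with its entries on $\Omega$, and $\mathcal H_A\succ0$.*

*Proof.* Each missing position $(i,j)$ is the only missing position in some $(l+1)\times(l+1)$ submatrix:

- If $i\ne p+10$ and $j\ne q+10$, take rows $1,\dots,l,i$ and columns $1,\dots,l,j$.
- If $j=q+10$, take the same columns, and take rows $1,2,i$ together with all rows after the $p$th except row $p+10$.
- The case $i=p+10$ is symmetric.

The determinant of this submatrix vanishes on matrices of rank at most $l$, and the cofactor of $(i,j)$ is nonzero at $A$. This determines the missing entry. Differentiating the same determinant shows that $\xi_{ij}=0$ whenever $\xi\in T_A\mathcal M_l$ vanishes on $\Omega$. □

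Each missing entry will contribute a term $Y^{\otimes2}$, with $Y$ of rank one, to the inverse Hessian of the reduced subproblem. We therefore need the following decomposition. It is a real form of a known separability criterion [7], and Appendix B gives a proof.

**Lemma 4.2.** *There are $f_j,f_j'\in\mathbb R^2$, $1\le j\le4$, such that $K=\sum_{j=1}^4(f_jf_j'^\top)^{\otimes2}$.*

Next, choose five vectors $(w_j,w_j')\in\mathbb R^2\times\mathbb R^2$, $5\le j\le9$, with mean zero and second moment matrix $M$. The images under $M^{1/2}$ of the vertices of a suitably scaled, centered regular simplex will do. In particular, $\frac15\sum_jw_jw_j'^\top=-B$.

For a small parameter $\varepsilon>0$, put

$$f_j=\frac{\sqrt\varepsilon}{5^{1/4}}\begin{bmatrix}w_j\\1/\varepsilon\end{bmatrix},\quad f_j'=\frac{\sqrt\varepsilon}{5^{1/4}}\begin{bmatrix}w_j'\\1/\varepsilon\end{bmatrix}\quad(5\le j\le9),\qquad f_{10}=f_{10}'=\begin{bmatrix}-h\\1\\0\end{bmatrix},$$

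$$D_0=\begin{bmatrix}1&1&0\\0&\varepsilon&0\\0&0&\varepsilon^3\end{bmatrix},\qquad D=\operatorname{diag}\big(D_0,\,r^{-1}\varepsilon^6I\big),\qquad H=D^\top D.$$

The order of $D$ and $H$ is $p$ or $q$ according to context.

Let $U_2\in\mathbb R^{(l-1)\times p}$ have rows $\varepsilon(Df_j)^\top$ for $j\le10$, and zero rows otherwise. Then $U_2=O(\varepsilon)$, and only its first three columns can be nonzero. Define

$$U_\perp=\begin{bmatrix}(I-U_2^\top U_2)^{1/2}\\U_2\end{bmatrix}.$$

Its upper block is $\operatorname{diag}(I_3+O(\varepsilon^2),I)$. Define $V_\perp$ in the same way from the $f'_j$, and choose $Z$ and $\mathcal L$ as in Section 2.2. A hat will denote the change of scale $\widehat Y=D^{-1}YD^{-\top}$, which defines $\widehat{\mathcal L}$ and $\widehat{\mathcal S}$. By construction,

$$\widehat{\mathcal L}E_{p+j,q+j}=\varepsilon^2f_jf_j'^\top\ \ (j\le9),\qquad \widehat{\mathcal L}E_{i,q+10}=r\varepsilon^{-5}e_if_{10}^\top\ \ (4\le i\le p). \tag{6}$$

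The symmetric formula holds for $E_{p+10,j}$. For each remaining missing position, $\widehat{\mathcal L}E_{ij}$ is a multiple of $E_{ij}$.

Finally, choose a matrix $G$ supported on $\Omega$ such that

$$\mathcal LG=\varepsilon^4(E_{22}+E_{33}),\qquad \|G\|^2=\varepsilon^7. \tag{7}$$

Such a matrix exists for small $\varepsilon$. The first equation has a solution of norm $O(\varepsilon^4)$ supported on the leading $3\times3$ block. Subtracting a suitable matrix on that block from $E_{p+1,1}$ gives a nonzero element of $\ker\mathcal L$ supported on $\Omega$. Adding a multiple of this element adjusts the norm.

The matrix $G$ will approximate the residual $\mathcal P_\Omega(A-X_k)$ throughout the iteration. In the new scale,

$$\widehat{\mathcal L}G=\varepsilon^{-2}E_{33}+\varepsilon^2(e_2-e_1)(e_2-e_1)^\top. \tag{8}$$

Multiplying $A$ and $X_0$ by $\omega>0$, and $\mu$ by $\omega^{-\tau}$, multiplies all iterates by $\omega$. It therefore suffices to treat one value of $\mu$, and we take

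$$\mu=\varepsilon^{18}\|G\|^{-\tau}.$$

### 4.2. One step with a frozen residual

For $S\in\mathcal C_1\cup\mathcal C_2$, let $T(S)=\{\xi:\widehat{\mathcal L}\xi\in T_S\mathcal N\}$. Define the following continuous functions of $S$:

$$\begin{gathered}g=-\mathcal P_{T(S)}G,\qquad \delta=\mu\|g\|^\tau,\\ \xi=\operatorname*{arg\,min}_{\xi'\in T(S)}\ \|\mathcal P_\Omega\xi'-G\|^2+\delta\|\xi'\|^2,\qquad t^*=\frac{\langle\mathcal P_\Omega\xi,G\rangle}{\|\mathcal P_\Omega\xi\|^2}.\end{gathered} \tag{9}$$

These are steps 1–3 of Algorithm 1, with an exact solve, for the tangent space $T(S)$ and the residual $G$.

**Lemma 4.3.** *We have $\|g+G\|^2\le2\varepsilon\|G\|^2$. As $\varepsilon\to0$, uniformly on $\mathcal C_1\cup\mathcal C_2$,*

$$t^*\to1,\qquad \varepsilon^{-7}\langle g,\xi\rangle\to-1,\qquad \widehat{\mathcal L}\xi\to\eta(S).$$

*Proof.* Since $T(S)\supset\ker\mathcal L$, we have $\|g+G\|^2\le\|\mathcal LG\|^2=2\varepsilon\|G\|^2$. Hence $\delta/\varepsilon^{18}\to1$. Comparing $\xi$ with $-g$ in (9) gives

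$$\|\mathcal P_\Omega\xi-G\|^2\le(2\varepsilon+\delta)\|G\|^2.$$

Together with $\langle g,\xi\rangle=-\langle G,\mathcal P_\Omega\xi\rangle$, this proves the first two limits.

For the third limit, put $\mathcal W=\mathcal P_\Omega+\delta\mathcal I$. Up to a constant, the objective in (9) is the squared $\mathcal W$-norm of $\xi'-G/(1+\delta)$. Minimizing first with $Y=\widehat{\mathcal L}\xi'$ fixed shows that $\widehat{\mathcal L}\xi$ minimizes

$$Q_\varepsilon(Y)=\tfrac12\langle Y,\mathcal K^{-1}Y\rangle-(1+\delta)^{-1}\langle\mathcal K^{-1}\widehat{\mathcal L}G,Y\rangle$$

over $T_S\mathcal N$, where $\mathcal K$ is any positive multiple of $\widehat{\mathcal L}\mathcal W^{-1}\widehat{\mathcal L}^*$. Since $\delta(1+\delta)\mathcal W^{-1}=\delta\mathcal I+\mathcal P_{\Omega^c}$, we may take

$$\mathcal K=\varepsilon^{-4}\Big(\delta\,\widehat{\mathcal L}\widehat{\mathcal L}^*+\sum_{(i,j)\notin\Omega}(\widehat{\mathcal L}E_{ij})^{\otimes2}\Big),\qquad \widehat{\mathcal L}\widehat{\mathcal L}^*Y=H^{-1}YH^{-1}.$$

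By (6), $\mathcal K$ is block diagonal, with three kinds of blocks.

*The leading $3\times3$ entries.* Here the term containing $\delta$ is $O(\varepsilon^{-4}\varepsilon^{18}\varepsilon^{-12})=O(\varepsilon^2)$. The rest of the block is $\sum_{j\le9}(f_jf_j'^\top)^{\otimes2}$. In the variables $(Y_\square,Y_\flat,Y_{33})$, the block is therefore

$$\mathcal K_0=\begin{bmatrix}K&0&-B\\0&M&0\\-B^*&0&\varepsilon^{-2}\end{bmatrix}+O(\varepsilon),$$

where $B$ is regarded as a vector. Let $\mathcal J$ multiply the last variable by $\varepsilon^2$. Using (8), we get

$$\mathcal J\mathcal K_0\to\begin{bmatrix}K&0&-B\\0&M&0\\0&0&1\end{bmatrix},\qquad \mathcal J\widehat{\mathcal L}G\to(0,0,1).$$

The limiting matrix is invertible, and $\mathcal K_0^{-1}=(\mathcal J\mathcal K_0)^{-1}\mathcal J$. Thus

$$\mathcal K_0^{-1}\to\operatorname{diag}(K^{-1},M^{-1},0),\qquad \mathcal K_0^{-1}\widehat{\mathcal L}G\to(K^{-1}B,0,1).$$

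*The entries $v=(Y_{i1},Y_{i2},Y_{i3})^\top$ with $i\ge4$.* The block is

$$r^2\varepsilon^{-16}\big(\delta(D_0^\top D_0)^{-1}+\varepsilon^2f_{10}f_{10}^\top\big).$$

The quadratic form of its inverse is

$$\frac{\varepsilon^{18}}{r^2\delta}\min_{\zeta\in\mathbb R}\Big(\varepsilon^{-2}(v_1+v_2+\zeta/r)^2+(v_2-\zeta)^2+\varepsilon^4v_3^2+\delta\varepsilon^{-4}\zeta^2\Big).$$

The minimizing $\zeta$ tends to $-r(v_1+v_2)$, so this form tends to $(v_1+hv_2)^2$. The columns $j\ge4$ are treated in the same way.

*A single entry $Y_{ij}$ with $i,j\ge4$.* The block is a scalar that is at least $r^4\delta\varepsilon^{-28}$. Its inverse tends to zero.

Consequently, the coefficients of $Q_\varepsilon$ converge uniformly to those of $Q-Q(0)$. Since $Q$ is uniformly strictly convex on the spaces $T_S\mathcal N$, the minimizers converge uniformly. □

In the new scale, best rank-one approximation becomes

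$$\Pi_\varepsilon Y:=D^{-1}\,\Pi(DYD^\top)\,D^{-\top}.$$

For $S\in\mathcal C_a$ and $\vartheta\in\Theta$, put

$$Y=\widehat{\mathcal L}\xi+\frac{\vartheta S}{\chi_at^*},\qquad \Delta=\xi-\mathcal L^*\big(D(Y-\Pi_\varepsilon Y)D^\top\big). \tag{10}$$

The matrix $\Delta$ will be the displacement after retraction, divided by the trial stepsize.

**Lemma 4.4.** *Let $\varepsilon$ be sufficiently small. For all $S\in\mathcal C_a$ and $\vartheta\in\Theta$, we have $t^*>\underline t$, and the largest singular value of $DYD^\top$ is positive and simple. Moreover:*

*(a) If $\vartheta\le\rho$, then $-\langle G,\Delta\rangle>0$.*

*(b) If $\vartheta=1$, then $-\langle G,\Delta\rangle<\langle g,\xi\rangle<0$ and $r^{-1}\chi_at^*\,\Pi_\varepsilon Y\in\operatorname{int}\mathcal C_{\bar a}$.*

*Proof.* For any $Y$, the matrix $YHY^\top H$ is similar, through $D$, to $(DYD^\top)(DYD^\top)^\top$. If its largest eigenvalue is simple, with spectral projector $P$, then $\Pi_\varepsilon Y=PY$.

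As $\varepsilon\to0$, we have $H\to\lambda\lambda^\top$, so $YHY^\top H\to s(Y)Y\lambda\lambda^\top$. When $s(Y)\ne0$, the only nonzero eigenvalue of this limit is $s(Y)^2$. It is simple, with projector $Y\lambda\lambda^\top/s(Y)$. Thus, on compact subsets of $\{s\ne0\}$, the largest singular value is positive and simple for small $\varepsilon$, and $\Pi_\varepsilon\to\Pi_0$ uniformly.

By Lemma 4.3, the matrix $Y$ in (10) tends uniformly to the matrix $Y^0$ of Proposition 3.3. By (7),

$$\begin{aligned}-\langle G,\Delta\rangle&=\langle g,\xi\rangle+\varepsilon^6(Y-\Pi_\varepsilon Y)_{22}+\varepsilon^{10}(Y-\Pi_\varepsilon Y)_{33}\\&=\varepsilon^6\big((Y^0-\Pi_0Y^0)_{22}+o(1)\big).\end{aligned}$$

For $\vartheta=1$, we also have $r^{-1}\chi_at^*\Pi_\varepsilon Y\to\Phi_a(S)$. The assertions now follow from Proposition 3.3, Lemma 4.3, and compactness. □

### 4.3. The main theorem

**Theorem 4.5.** *Let $l\ge11$ and $m,n\ge2l$, and let $\Omega$ be admissible. Let $\mu,\tau>0$ and $\underline t,\rho,\sigma,\gamma\in(0,1)$. There are $\bar\theta,r\in(0,1)$ and nonempty open sets $\mathcal A,\mathcal X\subset\mathcal M_l$ such that the following hold whenever $A\in\mathcal A$, $X_0\in\mathcal X$, and $\theta_k\le\bar\theta$ for all $k$.*

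*(a) The matrix $A$ is the unique completion of rank at most $l$, $\mathcal H_A\succ0$, and $\|X_0-A\|\le\gamma\|A\|$.*

*(b) Every retraction evaluated by Algorithm 1 is unique and has rank $l$, and every line search terminates. The iterates converge to a matrix $X_\infty$ of rank $l-1$, with $\|X_k-X_\infty\|+t_k=O(r^k)$.*

*(c) For every $k$,*

$$2F(X_k)\ \ge\ \|\operatorname{grad}F(X_k)\|^2\ \ge\ 2(1-\gamma)F(X_0)\ >\ 0,$$

*and $X_\infty$ is not a critical point of $F$ on $\mathcal M_{l-1}$.*

*(d) For every $k$, $F\big(R_{X_k}(-\operatorname{grad}F(X_k))\big)\le\gamma F(X_k)$.*

*Proof.* Fix $\varepsilon<\gamma/20$ so that Lemma 4.4 holds. By the scaling in Section 4.1, we may assume that $\mu=\varepsilon^{18}\|G\|^{-\tau}$.

*Step 1: one iteration.* Let $\kappa>0$ and $\Lambda\ge1/\kappa$. Consider an iteration with tolerance at most $\kappa$, at a point $X\in\mathcal M_l$ such that

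$$\|\mathcal P_\Omega(A-\Lambda Z)-G\|\le\kappa,\qquad \|X-\Lambda Z\|\le\kappa,\qquad \widehat{\mathcal S}(X)=r^jS, \tag{11}$$

where $S\in\mathcal C_a$ and $j$ is an integer with $r^j\le\kappa$. In the rest of the proof, $o(1)$ refers to $\kappa\to0$ with $\varepsilon$ fixed, uniformly over all these choices. Tildes denote the quantities computed by the algorithm.

The residual $\mathcal P_\Omega(A-X)$ equals $G+o(1)$. By Lemma 2.2, $\mathcal P_{T_X}=\mathcal P_{T(S)}+o(1)$. Thus $\tilde g=g+o(1)$ and $\tilde\delta=\delta+o(1)$, and $\delta$ is bounded away from zero. The inexact solve changes the direction by at most $\kappa\|\tilde g\|/\tilde\delta$. It follows that

$$\tilde\xi=\xi+o(1),\qquad \tilde t^*=t^*+o(1)>\underline t.$$

Because $r$ is a power of $\rho$, the number $\bar t=\chi_ar^j\tilde t^*$ belongs to the sequence of trial stepsizes. Every trial stepsize $t\ge\bar t$ has $\vartheta:=\bar t/t\in\Theta$. Lemma 2.2(a), applied along the segment from $X$ to $X+t\tilde\xi$, gives

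$$t^{-1}\widehat{\mathcal S}(X+t\tilde\xi)=t^{-1}r^jS+\widehat{\mathcal L}\tilde\xi+o(1)=Y+o(1),$$

with $Y$ as in (10). By Lemmas 2.2(c) and 4.4, the point $X'=R_X(t\tilde\xi)$ is unique and has rank $l$, and

$$t^{-1}(X'-X)=\Delta+o(1),\qquad t^{-1}\widehat{\mathcal S}(X')=\Pi_\varepsilon Y+o(1).$$

Since $F$ is quadratic,

$$\frac{F(X')-F(X)}t=-\langle G,\Delta\rangle+\frac t2\|\mathcal P_\Omega\Delta\|^2+o(1).$$

The strict inequalities of Lemma 4.4 are uniform by compactness. For small $\kappa$, part (a) of that lemma shows that every trial stepsize $t>\bar t$ increases $F$ and is rejected. Since $\bar t=o(1)$, part (b) shows that $\bar t$ is accepted. The new iterate $X_+$ satisfies

$$\widehat{\mathcal S}(X_+)\in r^{j+1}\mathcal C_{\bar a},\qquad \|X_+-X\|\le Cr^j, \tag{12}$$

where $C$ does not depend on $\kappa$, $\Lambda$, or $j$.

*Step 2: the data.* Since $K\succ0$, the four matrices $f_jf_j'^\top$ of Lemma 4.2 span $\mathbb R^{2\times2}$. By (6) and (8), we can therefore change $G$ at four missing positions to obtain a matrix $G'$ with $\mathcal LG'=\varepsilon^4E_{33}$. For large $\Lambda$, put

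$$A_\Lambda=\Lambda Z+G'+\mathcal L^*\Big(U_\perp^\top G'V\,(\Lambda I+U^\top G'V)^{-1}\,U^\top G'V_\perp\Big).$$

In the bases $[U\ U_\perp]$ and $[V\ V_\perp]$, the Schur complement of the leading block of $A_\Lambda$ is $\varepsilon^4E_{33}$. Thus $A_\Lambda\in\mathcal M_l$, and

$$\mathcal P_\Omega(A_\Lambda-\Lambda Z)=G+O(1/\Lambda).$$

Given $\kappa$, take $\Lambda$ large. Let $\mathcal A$ consist of the matrices in $\mathcal M_l$ at distance less than $\kappa/2$ from $A_\Lambda$ that have no vanishing $l\times l$ minor. Matrices with this last property are open and dense in $\mathcal M_l$, so $\mathcal A$ is open and nonempty. Every $A\in\mathcal A$ satisfies the first condition in (11).

*Step 3: the starting points.* Choose $j_0$ with $r^{j_0}<\kappa/2$ and $Cr^{j_0}/(1-r)<\kappa/2$. Set

$$\mathcal X=\{X\in\mathcal M_l:\ \|X-\Lambda Z\|<\kappa/2,\ \ \widehat{\mathcal S}(X)\in r^{j_0}\operatorname{int}\mathcal C_1\},\qquad \bar\theta=\kappa.$$

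The set $\mathcal X$ is open. Since $De_1=e_1$, it contains $\Lambda Z+r^{j_0}\mathcal L^*E_{11}$. Part (a) follows from Lemma 4.1 and from the fact that $\|X_0-A\|$ stays bounded as $\Lambda\to\infty$.

By (12) and induction, every $X_k$ satisfies (11) with $j=j_0+k$ and with $a$ alternating between 1 and 2. Hence $t_k$ and $\|X_{k+1}-X_k\|$ are $O(r^k)$. The limit satisfies $\mathcal S(X_\infty)=0$, so it has rank $l-1$. This proves (b).

*Step 4: the gradients.* Uniformly in $k$, Lemma 4.3 and Step 1 give

$$2F(X_k)=\|G\|^2+o(1),\qquad \|g_k\|^2\ge(1-2\varepsilon)\|G\|^2+o(1).$$

By Lemma 2.2(b), the gradient of $F$ on $\mathcal M_{l-1}$ at $X_\infty$ has squared norm

$$\|G\|^2-\|\mathcal LG\|^2+o(1)=(1-2\varepsilon)\|G\|^2+o(1).$$

Together with the general inequality $\|g_k\|^2\le2F(X_k)$, this proves (c) for small $\kappa$.

For (d), let $X'$ be any best approximation of $X_k-g_k$ of rank at most $l$. Lemmas 2.2 and 4.3 give

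$$\|X'-(X_k-g_k)\|\le\|\mathcal S(X_k-g_k)\|\le\|\mathcal LG\|+\|g+G\|+o(1)\le2\sqrt2\,\varepsilon^4+o(1).$$

Also, $\|\mathcal P_\Omega(X_k-g_k-A)\|\le\sqrt2\,\varepsilon^4+o(1)$. Therefore $2F(X')\le18\varepsilon\|G\|^2+o(1)$, which proves (d) for small $\kappa$. □

On the set of matrices of rank at most $l$, Bouligand, Mordukhovich, and Clarke stationarity all imply criticality among matrices of the same rank [5]. Thus $X_\infty$ is not stationary in any of these senses.

Theorem 4.3 of [15] asserts that $g_k\to0$ if, for some $L>0$ and $\omega\in(0,1)$ and for all $k$,

$$F(R_{X_k}(\xi_k))\le F(X_k)+\langle g_k,\xi_k\rangle+\frac L2\|\xi_k\|^2,\qquad \theta_k\le(1-\omega)\sqrt{\frac{\delta_k}{1+\delta_k}}. \tag{13}$$

**Corollary 4.6.** *For sufficiently small tolerances, the sequences of Theorem 4.5 satisfy (13). Hence (13) does not imply $g_k\to0$.*

*Proof.* By Theorem 4.5(c), $\delta_k$ has a positive lower bound that does not depend on the tolerances. So the second condition holds when they are small.

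Moreover, $\|\xi_k\|\ge(1-\bar\theta)\|g_k\|/(1+\delta_k)$ is bounded away from zero. By (2),

$$F(R_{X_k}(\xi_k))-F(X_k)-\langle g_k,\xi_k\rangle\le3\sqrt{2F(X_0)}\,\|\xi_k\|+2\|\xi_k\|^2.$$

The first condition follows. □

**Remark 1.** The proof of [15, Lemma 4.2] applies the first inequality in (13) to $t\xi_k$ rather than to $\xi_k$. If that inequality is assumed for all trial steps $t\xi_k$, the argument of [15] goes through. Theorem 4.5 shows that this stronger assumption fails on an open set of problems and starting points. The local convergence theorem of [15] is not affected.

**Remark 2.** Apart from continuity and scaling, the proof uses the initial stepsize and the regularization only through the limits $t^*\to1$ and $\delta/\varepsilon^{18}\to1$. Theorem 4.5 therefore also holds with unit initial stepsize, and with the residual-based rule $\delta_k=\mu\|\mathcal P_\Omega(X_k-A)\|^\tau$.

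**Remark 3.** The retraction-free step of [12] provides a safeguard. Project the columns of $\nabla F(X_k)$ onto the column space of $X_k$, or its rows onto the row space, and let $d_k$ be the result of larger norm. Then $\|d_k\|^2\ge\frac12\|g_k\|^2$. For all but finitely many $t\in[\frac12,1]$, the matrix $X_k-td_k$ has rank $l$, and

$$F(X_k-td_k)\le F(X_k)-\tfrac3{16}\|g_k\|^2.$$

Taking the better of this point and the Gauss–Newton point gives $\sum_k\|g_k\|^2\le\frac{16}3F(X_0)$, without any bound along the retraction.

## 5. Conclusions

Regularization keeps the Gauss–Newton directions uniformly descending while the gradient stays away from zero, but it does not control the retraction near matrices of lower rank. For admissible patterns with $l\ge11$ and $m,n\ge2l$, and with accurate inner solves, the retraction error can lock the line search into a stable cycle with geometrically decreasing stepsizes. Neither uniqueness of the completion nor generic data and starting points rules this out.

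The matrices in our construction are badly conditioned, and the open sets and the tolerance $\bar\theta$ are small. The result therefore does not conflict with the recovery guarantees under random sampling, or with the experiments of [15], which use $\theta_k=0.1$. We leave open whether stable stalling occurs for $l\le10$, or with a fixed loose CG tolerance.

## A. Proof of Lemma 2.2

*Proof.* First let $\Lambda=1$. For $X$ near $Z$, the singular values of index $l-1$ and $l$ are separated, so the best rank-$(l-1)$ approximation $Z(X)$ is smooth. Choose orthonormal bases $U_X$ and $V_X$ of its left and right null spaces as smooth functions of $Z(X)$, equal to $U_\perp$ and $V_\perp$ when $Z(X)=Z$. Set $\mathcal L_X\xi=U_X^\top\xi V_X$. Then

$$X=Z(X)+\mathcal L_X^*\mathcal S(X).$$

The two summands have orthogonal column spaces and orthogonal row spaces. All nonzero singular values of the first exceed those of the second.

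This gives the rank statements in (b). The normal space at $X$ to the manifold of matrices of the same rank consists of the matrices $N$ with $X^\top N=0$ and $NX^\top=0$, which gives the two tangent spaces. Part (c) follows from the Eckart–Young theorem, since $Z(X')=Z(X)$ and $\|X'-Z\|\le2\|X-Z\|$.

If $X=Z+\mathcal L^*Y$, then $Z(X)=Z$ and $\mathcal S(X)=Y$. Since $ZV_\perp=0$ and $U_\perp^\top Z=0$, the product rule gives $\mathrm D\mathcal S(Z)=\mathcal L$.

For general $\Lambda$, attach to $X$ the map constructed above at $X/\Lambda$. Parts (b) and (c) are invariant under this scaling. The limits in (a) follow from continuity at $Z$. □

## B. Proof of Lemma 4.2

*Proof.* In $2\times2$ blocks,

$$K=\begin{bmatrix}K_0&K_1\\K_1&K_2\end{bmatrix},\qquad K_1=\begin{bmatrix}c_1&-2\\-2&c_2\end{bmatrix}.$$

Since $K_0\succ0$ and $K_1$ is symmetric, simultaneous diagonalization gives a basis $f_1',f_2'$ of $\mathbb R^2$ and numbers $b_1,b_2$ with

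$$K_0=\sum_{j=1}^2f_j'f_j'^\top,\qquad K_1=\sum_{j=1}^2b_jf_j'f_j'^\top.$$

Put $f_j=(1,b_j)^\top$ for $j=1,2$. Then

$$K-\sum_{j=1}^2(f_jf_j'^\top)^{\otimes2}=\operatorname{diag}\big(0,\ K_2-K_1K_0^{-1}K_1\big).$$

The Schur complement on the right is positive definite, so it equals $f_3'f_3'^\top+f_4'f_4'^\top$ for some $f_3',f_4'\in\mathbb R^2$. Taking $f_3=f_4=e_2$ completes the decomposition. □
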